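# GLOBAL CONVERGENCE OF STOCHASTIC GRADIENT DESCENT FOR GENERIC NON-CONVEX QUADRATIC FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordinal embedding and collaborative ranking lead to systems of homogeneous quadratic inequalities, which are often solved by running stochastic gradient descent (SGD) on a non-convex hinge loss. Bower, Jain and Balzano proved that this loss has no non-global, local minimizers for feasible trace 0 constraints in general position in the plane. We show that this property fails in $\mathbb R^3$, but that SGD does not need it. For all $m,n\ge2$ and almost every feasible system of $m$ constraints in $\mathbb R^n$, trace 0 or not, SGD with a small enough constant step size reaches a global minimizer in finitely many steps with probability one, from every nonzero initial point. No added noise or restarts are used. The admissible step size depends on the system, and this theorem gives no rate. To obtain rates, we assume a fixed margin relative to the operator norm. SGD then solves every such system in quasi-polynomial expected time, either with restarts from small random points or, with slight weight decay and tiny occasional perturbations, in a single run.

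**Index Terms:** Non-Convex Optimization, Stochastic Gradient Descent, Preference Learning

## 1. INTRODUCTION

This paper asks whether SGD finds a solution of a system of quadratic inequalities when one exists. Two problems in preference learning motivate the question. In *ordinal embedding*, a comparison "item $i$ is closer to $j$ than to $k$" asks for points in $\mathbb R^d$ with $\|x_i-x_k\|^2-\|x_i-x_j\|^2>0$. In *collaborative ranking*, a comparison "user $u$ prefers $j$ to $k$" asks for vectors with $\langle w_u,v_j-v_k\rangle>0$. After stacking the unknowns, both become

$$\text{find } x\in\mathbb R^n\quad\text{such that}\quad x^TP_ix>0,\qquad i=1,\dots,m, \tag{1}$$

where the $P_i$ are symmetric. In these two applications they also have trace 0.

Bower, Jain and Balzano [1] studied (1) through the hinge loss

$$L(x)=\sum_{i=1}^m\max\{0,\,1-x^TP_ix\}. \tag{2}$$

If (1) is feasible, the global minimizers of $L$ are its zeros, and each of them solves (1). SGD draws independent uniform indices $i_t\in\{1,\dots,m\}$ and sets

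$$x_{t+1}=\begin{cases}x_t+\eta P_{i_t}x_t&\text{if }x_t^TP_{i_t}x_t<1,\\ x_t&\text{otherwise,}\end{cases} \tag{3}$$

where a factor 2 has been absorbed into the step size $\eta$.

For feasible trace 0 constraints in general position in $\mathbb R^2$, every local minimizer of $L$ is global [1, Theorem 4]. The authors hoped for an extension to higher dimensions, and asked which assumptions guarantee the success of a first order method. Such methods work well in experiments [1, 2, 3], but have lacked a theoretical justification [4].

The usual way to prove such a guarantee is to rule out non-global, local minimizers. This has been done for matrix completion [5] and, with extra embedding dimensions, for the squared stress [6, 7]. We will see that it cannot be done for (2). For linear inequalities the guarantee is the perceptron convergence theorem [8], and a quadratic perceptron has been analyzed on a two-sample problem [9]. General results on global convergence either inject Gaussian noise, with bounds that can be exponential in the dimension [10], or rely on the gradient noise being able to carry the iterates between basins [11]. The noise from sampling alone need not do this: constant step size SGD can be confined forever to a set that contains no global minimizer [12]. To our knowledge, no global convergence theorem was known for (3) in general dimension.

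**Our Contributions:**

- For almost every feasible system with $m,n\ge 2$, and every sufficiently small $\eta$, the iteration (3) reaches a global minimizer almost surely from every $x_0\ne0$; see Theorem 6. Feasible ordinal embedding and collaborative ranking instances are covered after an arbitrarily small perturbation of their matrices; see Corollary 7.
- Suppose $\|P_i\|\le1$ and some unit vector has $x^TP_ix\ge\gamma>0$ for all $i$. With no genericity assumption, (3) with restarts from small random points finds a global minimizer in an expected $m^{O(\gamma^{-5}\log^4(8n/\gamma))}$ steps; see Theorem 9. With slight weight decay and tiny perturbations, a single run from any point solves (1) within a bound of the same type, plus a term logarithmic in $\|x_0\|$; see Theorem 10.
- An open set of feasible trace 0 systems in $\mathbb R^3$ has non-global, local minimizers that trap full gradient descent; see Proposition 11.

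**Remark:** Other algorithms are known for (1). It can be decided in polynomial time for fixed $m$ [13]. The furthest hyperplane problem, whose matrices have rank one up to a multiple of the identity, is solvable in polynomial time at a fixed margin [14]. Dimension-free arguments for related pure-state consistency problems appear in [15]. Our results concern the method used in practice, and we do not claim that it is the fastest one.

## 2. THEORY

Throughout, $m,n\ge2$. Replacing $(P_i,x,\eta)$ by $(P_i/c,\sqrt c\,x,c\eta)$ preserves (3), so in analyzing SGD we assume $\|P_i\|\le1$ in operator norm. We also take $\eta\le1/4$. Write

$$q_i(x)=x^TP_ix,\qquad A_i=I+\eta P_i,\qquad \mu(x)=\min_i\frac{q_i(x)}{\|x\|^2},\qquad F=\{x:L(x)=0\}.$$

The *margin* of the system is $\max_{x\neq0}\mu(x)$. It is positive exactly when (1) is feasible. We will often use

$$e^{-2\eta}\|x\|\le\|A_ix\|\le(1+\eta)\|x\|,\qquad \|A_ix\|^2\le(1+\eta^2)\|x\|^2+2\eta q_i(x). \tag{4}$$

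Constraint $i$ is *active* at $x$ if $q_i(x)<1$. All constraints are active in the open unit ball. A *greedy step* is a step of (3) whose index minimizes $q_i(x)$, and this index is active unless $x\in F$. From a given point, SGD follows any prescribed list of $N$ indices with probability $m^{-N}$. Our proofs construct lists that lead to $F$.

### 2.1. Greedy Steps

A greedy step can decrease $\mu$, so we track the smoothed quantity

$$\Psi(x)=\max_{\|y\|=1}\big\{\mu(y)-3\operatorname{dist}(y,\mathbb Rx)^2\big\},\qquad x\ne0.$$

It is continuous and scale invariant, and $\mu\le\Psi\le1$. It is a projective version of the Moreau envelope, whose use for subgradient methods we take from [16].

**Lemma 1.** *Let $x\neq0$, let $i$ minimize $q_i(x)$, and let $x'=A_ix+e$ with $\|e\|\le\eta\|x\|$. Then*

$$\Psi(x')\ge\Psi(x)+3\eta\big(\Psi(x)-\mu(x)\big)-\frac{3\|e\|^2}{\eta\|x\|^2}-12\eta^2.$$

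*Proof.* Assume $\|x\|=1$ and put $z=x'-x=\eta P_ix+e$, so $\|z\|\le2\eta$. Let $y$ attain $\Psi(x)$. Write $y=cx+r$ with $r\perp x$, and let $s=\|r\|$. Then $c^2=1-s^2$ and $\Psi(x)=\mu(y)-3s^2$. Since $\operatorname{dist}(y,\mathbb Rx')\le\|y-cx'\|=\|r-cz\|$,

$$\Psi(x')\ge\Psi(x)+6c\langle r,z\rangle-12\eta^2.$$

Expanding $q_i(y)$ and using $q_i(x)=\mu(x)\ge-1$ gives

$$2c\langle r,P_ix\rangle=q_i(y)-c^2q_i(x)-q_i(r)\ge\mu(y)-\mu(x)-2s^2=\Psi(x)-\mu(x)+s^2.$$

Also $2c\langle r,e\rangle\ge-\eta s^2-\|e\|^2/\eta$. Substituting both bounds proves the lemma. □

**Lemma 2.** *Suppose $\Psi(x_0)\ge\beta>0$, and let $N$ be an integer with*

$$\beta\eta N\ge6+2\log_+\frac1{\beta\|x_0\|^2},\qquad 24\eta^2N\le\beta,$$

*where $\log_+=\max\{0,\log\}$. Then at most $N$ greedy steps lead from $x_0$ to $F$.*

*Proof.* Suppose the greedy iterates $x_0,\dots,x_N$ all avoid $F$. Write $\Psi_t=\Psi(x_t)$ and $\mu_t=\mu(x_t)$. Lemma 1 with $e=0$ gives

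$$\Psi_t\ge\beta/2\quad(t\le N),\qquad 3\eta\sum_{t<N}(\Psi_t-\mu_t)\le1.$$

The summands are nonnegative, and at least $N/3$ integers lie in $[N/2,N)$. Hence one such integer $k$ has $\Psi_k-\mu_k\le1/(\eta N)\le\beta/6$, so $\mu_k\ge\beta/3$.

We have $\|x_{t+1}\|\ge(1+\eta\mu_t)\|x_t\|$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore

$$\log\frac{\|x_k\|}{\|x_0\|}\ge\eta\sum_{t<k}\mu_t-\eta^2N\ge\frac{\beta\eta N}4-\frac12.$$

It follows that $\min_iq_i(x_k)\ge\frac\beta3\|x_0\|^2e^{\beta\eta N/2-1}\ge e^2/3>1$, a contradiction. □

### 2.2. Arbitrary Dimension

We call a system *nondegenerate* if it has the following three properties.

- **N1)** The only subspaces invariant under all the $P_i$ are $\{0\}$ and $\mathbb R^n$.
- **N2)** The maximizer $x_*$ of $\mu$ on the unit sphere is unique up to sign.
- **N3)** If $x\ne0$ and $\mu(x)=0$, then $0\notin\operatorname{conv}\{P_ix:q_i(x)=0\}$.

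Let $\mathcal S$ be either the space of symmetric $n\times n$ matrices or its trace 0 subspace. "Almost every" refers to Lebesgue measure.

**Lemma 3.** *If $P_1-P_2$ is not a multiple of $I$, then $\{P_i-E\}$ is nondegenerate for almost every $E\in\mathcal S$. Consequently, almost every system in $\mathcal S^m$ is nondegenerate.*

*Proof.* For N1, let $D=P_2-P_1$. Each off-diagonal entry of $Q^TDQ$ is a polynomial in $Q$ that does not vanish identically on either component of $O(n)$. So these entries are all nonzero for almost every orthogonal $Q$. Lebesgue measure on $P_1-\mathcal S$ is invariant under orthogonal conjugation. Hence, for almost every $E$, the matrix $P_1-E$ has simple eigenvalues and $D$ has no zero off-diagonal entry in its eigenbasis. A common invariant subspace is spanned by some of these eigenvectors and is invariant under $D$, so it is trivial.

For N2, the function $E\mapsto\max_{\|x\|=1}\{\mu(x)-x^TEx\}$ is convex on $\mathcal S$, and therefore differentiable almost everywhere. For each maximizer $x$, the projection of $-xx^T$ onto $\mathcal S$ is a subgradient. At a point of differentiability these projections agree. Since $\operatorname{tr}xx^T=1$, the matrix $xx^T$ is unique.

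For N3, fix a nonempty index set $J$. Consider the triples $(E,x,w)$, with $\|x\|=1$ and $w$ a probability vector on $J$, that satisfy

$$x^T(P_i-E)x=0\quad(i\in J),\qquad\sum_{i\in J}w_i(P_i-E)x=0.$$

They form a semialgebraic set, which is a finite union of smooth manifolds [17]. Differentiate the first equations along a curve in one of these manifolds, and sum them with weights $w_i$. The second equation leaves $x^T\dot Ex=0$, a nontrivial linear condition on $\dot E\in\mathcal S$. Thus every point of the manifold is critical for the projection to $\mathcal S$. By Sard's theorem, the image has measure zero.

The last claim of the lemma follows from Fubini's theorem. □

The next lemma is the key step. It shows that when all constraints are active, the updates can steer every direction toward the best solution.

**Lemma 4.** *Assume N1 and N2. Let $C\subseteq\mathbb R^n$ be a closed set that contains a nonzero vector, is closed under multiplication by real scalars, and satisfies $e^{tP_i}C\subseteq C$ for all $i$ and all $t\ge0$. Then $x_*\in C$.*

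*Proof.* The span of $C$ is invariant under every $P_i$, so it is $\mathbb R^n$. In particular, some line in $C$ is not orthogonal to $x_*$. Let $a$ be a point of $C$ nearest to $x_*$, and put $b=x_*-a$. Then $a\ne0$ and $a\perp b$.

On $t\ge0$, the function $\|x_*-e^{tP_i}a\|^2$ is minimized at $t=0$. Hence $\langle b,P_ia\rangle\le0$ for every $i$. Now reflect $x_*=a+b$ across the line through $a$. The result $a-b$ is a unit vector, and

$$q_i(a-b)=q_i(a+b)-4\langle b,P_ia\rangle\ge q_i(x_*)\qquad\text{for every }i. \tag{5}$$

So $a-b$ also maximizes $\mu$, and N2 gives $a-b=\pm(a+b)$. Since $a\ne0$, we conclude that $b=0$. □

For convex cones, an inequality like (5) is the Beurling–Deny criterion for invariance under a symmetric semigroup; see [18]. Here it is applied to a non-convex set and to all the constraints at once.

We also need to know that SGD does not collapse to the origin. We use stationary measures on the sphere, as in [19].

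**Lemma 5.** *Assume the system is feasible and satisfies N1. For all sufficiently small $\eta$, SGD started at any nonzero point of the open unit ball leaves that ball almost surely.*

*Proof.* It suffices to show that the random product $z_{t+1}=A_{i_t}z_t$ has $\|z_t\|\to\infty$ almost surely for every $z_0\ne0$. The constants below do not depend on $\eta$.

Let $\gamma>0$ be the margin. The matrix $\bar P=\frac1m\sum_iP_i$ has top eigenvalue $\lambda\ge\gamma$. Let $\Pi$ project onto its top eigenspace, and put $\phi(x)=\|\Pi x\|^2/\|x\|^2$. There is $\Delta\in(0,1]$ such that all unit vectors satisfy

$$\gamma-2(1-\phi(x))\le x^T\bar Px\le\lambda-\Delta(1-\phi(x)). \tag{6}$$

Set $\epsilon=\gamma/12$ and $\kappa=\Delta\epsilon/128$. Let $\nu$ be any stationary distribution of the chain $z_t/\|z_t\|$. We first show that $\nu$ concentrates where $\phi$ is close to 1.

Fix a unit $x$, let $i$ be uniform, and write $\phi=\phi(x)$, $\phi'=\phi(A_ix)$ and $Z=\phi'-\phi$. If $\phi\le1-\epsilon$ and $\eta$ is small, Cauchy–Schwarz and (6) give

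$$\mathbb E\phi'\ge\frac{\|\mathbb E\,\Pi A_ix\|^2}{\mathbb E\|A_ix\|^2}\ge\frac{(1+2\eta\lambda)\phi}{1+2\eta\lambda-\eta\Delta\epsilon}\ge(1+64\kappa\eta)\phi.$$

We always have $|\sqrt{\phi'}-\sqrt\phi|\le2\eta$. Hence $|Z|\le4\eta$ and $Z^2\le8\eta^2(2\phi+Z)$. Let $H=e^{-\kappa\phi/\eta}$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain on $\{\phi\le1-\epsilon\}$

$$\frac{\mathbb EH(A_ix)}{H(x)}\le1-\frac{\kappa}{2\eta}\mathbb EZ+16\kappa^2\phi\le1-16\kappa^2\phi.$$

On $\{\phi>1-\epsilon\}$ we have $\mathbb EH(A_ix)\le3e^{-\kappa(1-\epsilon)/\eta}$. The function $\mathbb EH(A_ix)-H(x)$ has $\nu$-integral zero, so

$$\int_{\{\phi\le1-2\epsilon\}}\phi\,d\nu\le\kappa^{-2}e^{-\kappa\epsilon/\eta}. \tag{7}$$

This does not yet exclude mass near $\phi=0$. By N1, for each unit $x$ the vectors $P_{j_k}\cdots P_{j_1}x$ with $0\le k<n$ span $\mathbb R^n$. By compactness, there is $c_1>0$ such that one of them always has $\Pi$-component of norm at least $c_1$. Substitute $P_j=(A_j-I)/\eta$ and expand. Some product $g$ of fewer than $n$ matrices $A_j$ then has $\|\Pi gx\|\ge c_1(\eta/2)^n$. For small $\eta$, it follows that

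$$\phi(x)\le1-3\epsilon\quad\Longrightarrow\quad\eta^{2n+1}\le\phi(gx)\le1-2\epsilon.$$

The chain applies this product with probability at least $m^{-n}$. Summing over its $n$ possible lengths, and using stationarity and (7),

$$\nu\{\phi\le1-3\epsilon\}\le n\,m^n\eta^{-2n-1}\kappa^{-2}e^{-\kappa\epsilon/\eta}.$$

The right side tends to 0 with $\eta$. By (6), $\int x^T\bar Px\,d\nu\ge\gamma/4$ for all small $\eta$ and every stationary $\nu$. The continuous function $h(x)=\mathbb E\log\|A_ix\|$ on the sphere is at least $\eta x^T\bar Px-\eta^2$. Hence $\int h\,d\nu\ge\eta\gamma/8$ for small $\eta$.

Apply the strong law for bounded martingale differences to a countable dense set of continuous test functions. It shows that, almost surely, every weak limit point of the empirical distributions of $z_t/\|z_t\|$ is stationary. The same law gives $\log\|z_t\|=\sum_{s<t}h(z_s/\|z_s\|)+o(t)$. Therefore $\liminf_t t^{-1}\log\|z_t\|\ge\eta\gamma/8$ almost surely. □

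**Theorem 6 (Global Convergence).** *Let $P_1,\dots,P_m$ be feasible and nondegenerate. There is $\eta_0>0$, depending only on the system, such that for every $0<\eta\le\eta_0$ and every $x_0\ne0$, the iteration (3) reaches a global minimizer of (2) in finitely many steps with probability one. In particular, this holds for almost every feasible system, and for almost every feasible trace 0 system.*

*Proof.* Let $\gamma>0$ be the margin. Every smallness condition on $\eta$ below depends only on the system.

*Step 1: each point is either nearly solved or has a clearly violated constraint.* If $\mu(x)>0$, then $\Psi(x)>0$. If $\|x\|=1$ and $\mu(x)=0$, then N3 provides $v$ with $\langle v,P_ix\rangle>0$ whenever $q_i(x)=0$. For small $t>0$, the unit vector along $x+tv$ has $\mu\ge ct$ for some $c>0$, and it lies within $O(t)$ of $\mathbb Rx$. So again $\Psi(x)>0$.

Thus $\max\{\Psi,-\mu\}$ is positive on the sphere. By compactness, there is $\delta\in(0,\gamma/2]$ such that

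$$\text{every }x\ne0\text{ lies in }U:=\{\Psi\ge\delta\}\text{ or has }\mu(x)\le-\delta. \tag{8}$$

*Step 2: every direction can be steered into $U$.* Fix a unit vector $x$. Apply Lemma 4 to the closure of the set of real multiples of the vectors $Gx$, where $G=e^{t_kP_{j_k}}\cdots e^{t_1P_{j_1}}$, $k\geq 0$ and all $t_l\ge0$. It shows that some such $G$ has $\mu(Gx)>3\gamma/4$.

The same $G$ works near $x$, so finitely many products serve the whole sphere. Let $\tau\ge1$ bound their total times $\sum_lt_l$. We have $A_j^{\lfloor t/\eta\rfloor}\to e^{tP_j}$ as $\eta\to0$. Hence, for all small $\eta$, every $x\ne0$ is mapped into $U$ by some product of at most $\tau/\eta$ matrices $A_j$.

*Step 3: a set from which success has probability bounded below.* Put $R=\sqrt{3m/\delta}$, $r=e^{-3\tau}/2$, and

$$D=\{x:1\le\|x\|\le R\}\cup\{x\in U:\|x\|\ge1\}.$$

Assume $\eta\le\delta/m$. Starting in $D$, take greedy steps until the iterate lies in $U$ or has norm less than $e^{-\tau}$. By (4) and (8), each of these steps multiplies the squared norm by at most $1-\eta\delta$. Their number is therefore bounded uniformly over $D$, and the final norm is at least $e^{-\tau}/2$.

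If the iterate is not yet in $U$, follow the indices from Step 2. By (4), the path stays in the open unit ball, so each of these steps is active. In either case we arrive at a point of $U$ with norm at least $r$.

For small $\eta$, Lemma 2 applies to all such points with

$$\beta=\delta,\qquad N=\Big\lceil\frac{6+2\log(1/(\delta r^2))}{\delta\eta}\Big\rceil.$$

Consequently there is $N'<\infty$ such that, from every point of $D$, SGD reaches $F$ within $N'$ steps with probability at least $m^{-N'}$.

*Step 4: SGD always reaches $D$.* By Lemma 5, SGD leaves the punctured open unit ball almost surely. It then has norm in $[1,2]$, so it lies in $D$.

The remaining points have $\|x\|>R$ and $x\notin U$. At such a point, (4) and (8) give

$$\mathbb E\big[\|x_{t+1}\|^2\mid x_t=x\big]-\|x\|^2\le2\eta-\frac{2\eta\delta}m\|x\|^2+\eta^2\|x\|^2\le-\eta.$$

By optional stopping, SGD leaves this region almost surely. At that time its norm is at least $(1-\eta)R\ge1$, so it lies in $D$.

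The iterates are never zero, because the $A_i$ are invertible. Each failed attempt in Step 3 is thus followed almost surely by another attempt. By the strong Markov property, $k$ attempts all fail with probability at most $(1-m^{-N'})^k$, which tends to 0. The last sentence of the theorem follows from Lemma 3. □

**Corollary 7.** *Let the system have margin $\gamma>0$, and suppose two of its matrices do not differ by a multiple of $I$. For almost every symmetric $E$ with $0\prec E\prec\gamma I$, SGD on $\{P_i-E\}$ with a sufficiently small step size almost surely reaches a global minimizer of the original loss (2), from every $x_0\ne0$.*

*Proof.* The new system is feasible, and it is nondegenerate by Lemma 3. By Theorem 6, SGD reaches a point with $x^TP_ix\ge x^T(P_i-E)x\ge1$ for all $i$. □

Distinct trace 0 matrices never differ by a multiple of $I$. So the corollary covers every feasible ordinal embedding or collaborative ranking instance with at least two distinct constraints, with no increase in the embedding dimension.

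### 2.3. Running Time with a Margin

We now drop N1–N3. Assume only that $\|P_i\|\le1$ and that some unit vector $x_*$ has $\mu(x_*)\ge\gamma>0$. Fix

$$\ell=\log\frac{8n}\gamma,\qquad\Lambda=\frac{400\,\ell^2}\gamma,\qquad\eta=\frac{\gamma^2}{2000\,\Lambda},\qquad K=\Big\lfloor\frac\Lambda\eta\Big\rfloor. \tag{9}$$

Let $\xi\sim\mathcal N(0,I)$. For every Borel set $B$ and all vectors $v,v'$, Cauchy–Schwarz applied to the likelihood ratio gives

$$\mathbb P(\xi+v\in B)^2\le e^{\|v-v'\|^2}\,\mathbb P(\xi+v'\in B). \tag{10}$$

Even at a fixed margin, $\xi$ may be feasible only with probability $e^{-\Omega(n)}$. The next lemma shows that a short product of updates removes this exponential dependence on $n$. The idea is to add a large multiple of $x_*$ to $\xi$ and then withdraw it gradually, while greedy steps preserve $\Psi$.

**Lemma 8.** *Some product $g$ of $K$ matrices $A_i$ satisfies $\mathbb P\big(\Psi(g\xi)\ge\gamma/2\big)\ge m^{-7K}$.*

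*Proof.* Put $\theta=2\ell\eta/\Lambda$, $\rho=\sqrt{2\log(4m^K)}$ and $v_0=(8\sqrt n/\gamma)\,x_*$. For each list of indices $i_0,i_1,\dots$, define $g_0=I$ and

$$g_{t+1}=A_{i_t}g_t,\qquad u_t=\underset{\|u-v_t\|\le\rho}{\arg\min}\ \|g_tu\|,\qquad v_{t+1}=v_t-\theta u_t.$$

The objects $g_t,u_t,v_t$ depend only on the first $t$ indices, and not on $\xi$. We have $\|v_{t+1}\|\le(1-\theta)\|v_t\|+\theta\rho$ and $\theta K\ge\ell\ge\log\|v_0\|$. Hence $\|v_K\|\le\rho+1$ for every list.

The convex set $\{z:\|g_tz\|<\|g_tu_t\|\}$ does not meet the ball of radius $\rho$ around $v_t$. It therefore lies in a half-space at distance at least $\rho$ from $v_t$, and it contains $v_t+\xi$ with probability at most $e^{-\rho^2/2}$. There are at most $m^K$ lists of length less than $K$. By a union bound and Markov's inequality, with probability at least $1/2$,

$$\|\xi\|\le2\sqrt n\quad\text{and}\quad\|g_tu_t\|\le\|g_t(v_t+\xi)\|\ \text{ for all lists and all }t<K. \tag{11}$$

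Fix such a $\xi$. Let $y_t=g_t(v_t+\xi)$, and choose $i_t$ to minimize $q_i(y_t)$. Since $\operatorname{dist}(x_*,\mathbb Ry_0)\le\gamma/4$, we have $\Psi(y_0)\ge3\gamma/4$. Moreover,

$$y_{t+1}=A_{i_t}y_t-\theta A_{i_t}g_tu_t.$$

By (11), the last term has norm at most $2\theta\|y_t\|\le\eta\|y_t\|$. Lemma 1 now gives

$$\Psi(y_K)\ge\frac{3\gamma}4-12K\Big(\frac{\theta^2}\eta+\eta^2\Big)\ge\frac{3\gamma}4-\frac{48\ell^2}\Lambda-12\eta\Lambda\ge\frac\gamma2.$$

The list just constructed depends on $\xi$, but there are only $m^K$ lists. So one fixed list satisfies

$$\mathbb P\big(\Psi(g_K(v_K+\xi))\ge\gamma/2\big)\ge\tfrac12m^{-K}.$$

Take $g=g_K$ for this list and remove the shift using (10). Since $\|v_K\|^2\le2\rho^2+2$,

$$\mathbb P\big(\Psi(g\xi)\ge\gamma/2\big)\ge4^{-5}e^{-2}m^{-6K}\ge m^{-7K}.\qquad\square$$

**Theorem 9 (Random Restarts).** *Assume $\|P_i\|\le1$ and that the margin is at least $\gamma>0$. Run (3) with the step size in (9), from a uniformly random point on the sphere of radius $e^{-\Lambda}$. There is $T=O(\gamma^{-5}\log^4(8n/\gamma))$, depending only on $n$ and $\gamma$, such that SGD reaches a global minimizer within $T$ steps with probability at least $m^{-2T}$. Restarting every $T$ steps therefore succeeds after an expected number of steps at most $Tm^{2T}$.*

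*Proof.* Let $g$ be as in Lemma 8. Since $\Psi$ is scale invariant, $\Psi(gx_0)\ge\gamma/2$ with probability at least $m^{-7K}$. Independently, SGD draws the indices of $g$ with probability $m^{-K}$. By (4), the path stays in the open unit ball during these steps. Thus $x_K=gx_0$ and $\|x_K\|\ge e^{-3\Lambda}$.

Apply Lemma 2 with $\beta=\gamma/2$ and $N=\lceil26\Lambda/(\gamma\eta)\rceil$. Its conditions hold because

$$\beta\eta N\ge13\Lambda\ge6+2\log(2/\gamma)+12\Lambda,\qquad24\eta^2N\le648\,\eta\Lambda/\gamma\le\gamma/2.$$

With $T=K+N$, success has probability at least $m^{-7K-T}\ge m^{-2T}$. Finally, $T=O(\Lambda^2/\gamma^3)$. □

Restarts can be replaced by weight decay together with occasional perturbations, a device used in [20] to escape saddle points. Put

$$M=\lceil3\Lambda/\eta^2\rceil=O\big(\gamma^{-7}\log^6(8n/\gamma)\big),\qquad\sigma=\frac{e^{-\Lambda}}{2\sqrt n}.$$

**Theorem 10 (Arbitrary Initialization).** *Assume $\|P_i\|\le1$ and that the margin is at least $\gamma>0$. Run (3) with the step size in (9). Multiply the iterate by $1-\eta^2$ after each step, and add an independent $\mathcal N(0,\sigma^2I)$ vector after every $M$ steps. From every $x_0\in\mathbb R^n$, the expected number of steps until an iterate solves (1) is*

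$$O\big(Mm^{3M}+M\log(2+\|x_0\|)\big).$$

*Proof.* By (4), a step from $x$ to $x'$, including the decay, satisfies

$$\|x'\|^2\le(1-\eta^2)\|x\|^2+2\eta. \tag{12}$$

The term $2\eta$ can be omitted if the sampled constraint has $q_i(x)\le0$.

Let $X_0=x_0$, let $X_j$ be the iterate just after the $j$-th perturbation, and put $V_j=\eta\|X_j\|^2/8$. We claim that if $V_j\le1$, then a feasible point appears in the next $2M$ steps with conditional probability at least $m^{-3M}$.

First take $M$ greedy steps. Unless a feasible point appears, each has $q_i\le0$, and the final squared norm is at most $8e^{-3\Lambda}/\eta\le\sigma^2$. Then $X_{j+1}=\sigma(a+\xi)$, where $\|a\|\le1$ and $\xi$ is a fresh standard Gaussian vector.

Let $B=\{z\neq 0:\Psi(gz)\ge\gamma/2,\ \|z\|\le2\sqrt n\}$, with $g$ from Lemma 8. The norm and direction of $\xi$ are independent, so $\mathbb P(\xi\in B)\ge\frac34m^{-7K}$. By (10), $\mathbb P(a+\xi\in B)\ge m^{-15K}$.

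On this event $\|X_{j+1}\|\le e^{-\Lambda}$, so all constraints are active for the next $K$ steps. Follow the indices of $g$. Weight decay does not change directions, so we reach a point with $\Psi\ge\gamma/2$. Continue greedily. While $\mu\le0$, Lemma 1 increases $\Psi$ by at least $\eta\gamma$ per step. Hence $\mu>0$ within $1/(\eta\gamma)$ further steps. Since $K+1/(\eta\gamma)\le M$ and $15K\le M$, the claim follows.

It remains to bound the waiting times. Summing (12) and including the perturbation gives

$$\mathbb E[V_{j+1}\mid X_j]\le\tfrac12V_j+\tfrac38.$$

This is at most $\frac78V_j$ when $V_j>1$. So $V_0,\dots,V_j$ all exceed 1 with probability at most $(7/8)^jV_0$, and the first attempt begins after an expected $O(1+\log_+V_0)$ blocks of $M$ steps. If $V_j\le1$, then $\mathbb E[V_{j+2}\mid X_j]\le1$, so the next attempt begins after an expected $O(1)$ blocks. The expected number of attempts is at most $m^{3M}$, which gives the bound. □

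### 2.4. Importance of Assumptions

Sampling the constraints is essential in Theorem 6. The theorem is false for full gradient descent, and it cannot be deduced from an absence of bad local minimizers.

**Proposition 11.** *There is a nonempty open set of feasible trace 0 systems with $n=3$ and $m=4$ for which (2) has a strict, non-global, local minimizer. For all sufficiently small step sizes, full subgradient descent started in a small ball around this point never leaves the ball.*

*Proof.* In coordinates $(a,b,c)$, let $p=a^2+b^2-2c^2$ and

$$q_1=p+2ab,\qquad q_2=p+2ac,\qquad q_3=p-2ab-2ac,\qquad q_4=b^2-a^2.$$

These forms have trace 0, and all of them equal 1 at $(0,1,0)$. At $z=(1,0,0)$ we have $q_1=q_2=q_3=1$ and $q_4<0$. The vectors $P_1z,P_2z,P_3z$ are $(1,1,0)$, $(1,0,1)$ and $(1,-1,-1)$. They form a basis, and $-P_4z=\sum_{i\le3}w_iP_iz$ with $w_i=1/3$. By the implicit function theorem, every nearby system has a point $z$ with the same properties and with $w_i\in(0,1)$. Nearby systems are also feasible.

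Write $s_i=2\langle P_iz,h\rangle$. For some $c_0>0$ and all small $h$,

$$L(z+h)-L(z)=\sum_{i\le3}\big(\max\{0,-s_i\}+w_is_i\big)+O(\|h\|^2)\ge2c_0\|h\|.$$

So $z$ is a strict local minimizer, and $L(z)>1$.

The function $L(x)+C\|x\|^2$ is convex for large $C$. On a small ball around $z$, every subgradient $\zeta$ of $L$ at $x$ therefore satisfies

$$\langle\zeta,x-z\rangle\ge L(x)-L(z)-C\|x-z\|^2\ge c_0\|x-z\|.$$

The subgradients are bounded on this ball, so small enough steps cannot leave it. □

Some hypothesis like N1 is also needed, since SGD never leaves a common invariant subspace. In ordinal embedding, for example, a configuration that starts in a coordinate hyperplane stays there. This is why Corollary 7 perturbs the matrices and Theorem 10 perturbs the iterates. We do not know whether unmodified SGD from a random start converges almost surely on every feasible ordinal embedding or collaborative ranking instance.

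Finally, a running time polynomial in $m$, $n$ and $1/\gamma$ should not be expected. By [14, Theorem 5.4 and Remark 5.5], there is $\varepsilon>0$ for which the following is NP-hard: given vectors with $\|a_i\|^2\le12$, decide whether $\max_{\|x\|=1}\min_i|\langle a_i,x\rangle|$ is at least $1/\sqrt n$ or at most $(1-\varepsilon)/\sqrt n$. The matrices $P_i=\frac1{12}\big(a_ia_i^T-(1-\varepsilon)^2I/n\big)$ have margin $\Omega(1/n)$ in the first case and are infeasible in the second.

## 3. RELATION TO EXPERIMENTS

We report no new experiments, but our results bear on the two in [1].

The first uses ordinal embedding with all triplets. Corollary 7 and Theorem 10 apply to it. However, the margin of such an instance tends to zero as the number of items grows, so Section 2.3 does not give a quasi-polynomial bound there.

The second draws Gaussian trace 0 matrices and changes their signs to make a chosen point feasible. For each fixed sign pattern the matrices have a density on the trace 0 systems. By Lemma 3 the resulting system is almost surely nondegenerate, so Theorem 6 applies to it without modification, for SGD with a small constant step size.

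Our proofs rely on index sequences that can be very unlikely, and our constants are far from practical. The results do not explain the fast convergence from large initializations observed in [1].
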